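# The Universal Threshold for the Spline-Lasso in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

With a light $L_1$-penalty, the spline-lasso of Guo et al. gives small nonzero values to many irrelevant features, and a second-stage threshold of the form $\hat\sigma\sqrt{2\log p}$ is used to remove them. We ask how large these values are. For Gaussian designs with $p\ge n$ and arbitrary errors, we show that the coefficients away from the true support have tails of the form $\exp(-x^{1/4})$. Their maximum grows like the fourth power of a logarithm, and we identify the exact constant through a variational problem. Consequently, when the penalty is at or below the noise level, the usual threshold can leave $p^{1-o(1)}$ false positives. We give a computable threshold that removes all of these coefficients and cannot be lowered by any constant factor. For the smooth-lasso the power is two and the constant is $3/32$.

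KEY WORDS: Extreme values; Leave-one-block-out; Smooth-lasso; Spline-lasso; Thresholding; Variable selection.

## 1. INTRODUCTION

Let a response vector $y\in\mathbb R^n$ follow the linear model
$$y=X\beta+\varepsilon ,$$
where the columns $x_1,\ldots,x_p$ of $X$ come in a natural order and $p$ may far exceed $n$. Write $(\Delta b)_j=b_{j+1}-b_j$. If $\beta$ is believed to be sparse and smooth, one may fix an integer $\nu\ge1$ and take
$$\hat\beta=\arg\min_b\Big\{\frac1{2n}\|y-Xb\|_2^2+\operatorname{pen}(b)\Big\},\qquad \operatorname{pen}(b)=\lambda\|b\|_1+\frac\mu2\|\Delta^\nu b\|_2^2 .\tag{1}$$
The case $\nu=1$ is the smooth-lasso of Hebiri and van de Geer (2011). The case $\nu=2$ is the spline-lasso of Guo et al. (2016), whose tuning parameters are $\lambda_1=2\lambda$ and $\lambda_2=\mu$.

Guo et al. found that the cross-validated spline-lasso is far from sparse: its specificity in their simulations lies between 0.01 and 0.47. They therefore discard every coefficient below $\hat\sigma\sqrt{2\log p}$, where $\hat\sigma$ is the standard deviation of the half of the coefficients that are smallest in magnitude. The rule is modeled on the universal threshold of Donoho and Johnstone (1994). Two points about it deserve attention.

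1. The oracle inequalities of Hebiri and van de Geer and of Guo et al. take $\lambda$ of order $\sqrt{\log p/n}$. Thresholding matters when $\lambda$ is much smaller, and those inequalities then do not apply.

2. The factor $\sqrt{2\log p}$ is the size of the largest of $p$ standard normal variables. But $\hat\beta$ is a nonlinear function of the data, and its null coefficients need not have normal tails.

In this article we determine these tails. Let $\hat\tau=\|y-X\hat\beta\|_2/n$. For the spline-lasso with independent standard normal features, we prove that
$$\max_j|\hat\beta_j|=(1+o_P(1))\,\kappa_2\,\frac{\hat\tau^8}{\mu\lambda^7}\,\log^4\!\Big(\frac{p\lambda^2}{\hat\tau^2}\Big).$$
The maximum is over all features outside a margin around the true support, and $\kappa_2$ is an absolute constant. We also count the coefficients above lower levels. The results extend to locally correlated features and to every $\nu$.

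The fourth power has a simple heuristic explanation. Where the noise exceeds $\lambda$ on average over a stretch of length $L$, the estimate bends like a loaded beam, by an amount of order $\lambda L^4/\mu$. The longest such stretch has length proportional to $\log p$.

Several lines of earlier work are close to ours. Lounici (2008) and Meinshausen and Yu (2009) justify thresholding the lasso by upper bounds on its error, and Hebiri and van de Geer (2011) prove selection results for (1). These works use penalties large enough to dominate the noise. Su, Bogdan, and Candès (2017) and Wang, Weng, and Maleki (2020) allow smaller penalties and compute limiting false discovery proportions, for separable penalties and $n$ proportional to $p$. Such limits do not describe the largest null coefficient. Bellec and Zhang (2023) allow nonseparable penalties and prove asymptotic normality after debiasing. Giacobino et al. (2017) and Tardivel and Bogdan (2022) calibrate penalties or thresholds by simulation. To our knowledge, neither the order nor the constant of the largest null coefficient of (1) was known for small $\lambda$.

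Our proofs borrow three ideas. Leaving out predictors goes back to El Karoui et al. (2013). Local energy estimates as a substitute for the maximum principle appear in Bernis (1984). The oscillating function used to bound $\kappa_2$ from below is the one found by Fuller (1963) and Berkovitz and Pollard (1967).

Section 2 states the results, Section 3 verifies their conditions in an example, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. METHODOLOGY AND MAIN RESULTS

We begin with a finite-sample tail bound, sharpen it to an exact asymptotic law, and then turn to thresholding.

### 2.1 The Tail of a Null Coefficient

Throughout, $\nu\le n\le p$, and $\beta$, $\lambda>0$ and $\mu>0$ are nonrandom. Let $S=\{j:\beta_j\ne0\}$.

**Condition A.** For fixed numbers $a_0,\ldots,a_q$ with $\omega=\sum_ka_k>0$,
$$x_j=\sum_{k=0}^qa_kz_{j+k},$$
where $z_1,\ldots,z_{p+q}$ are independent $N(0,I_n)$ vectors. The error $\varepsilon$ is independent of them and has any distribution.

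Independent standard normal features correspond to $q=0$ and $\omega=1$. Under Condition A, the objective in (1) is almost surely strictly convex. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\nu$, the $a_k$ and, where Condition B below is assumed, on $c_0$.

Let $r=y-X\hat\beta$, and let $\tau$ be a nonrandom number that will serve as an upper bound for $\omega\|y\|_2/n$. Define
$$\hat\tau=\frac{\omega\|r\|_2}{n},\qquad \hat\ell=\frac{\hat\tau^2}{\lambda^2},\qquad \ell=\frac{\tau^2}{\lambda^2},\qquad h=\mu^{1/(2\nu)}.$$
Here $h$ is the bandwidth of the quadratic penalty, and $\ell$ is the number of neighbors over which the noise must be averaged to bring it down to $\lambda$. Smoothing spreads the signal to nearby coordinates, so we study the set
$$\mathcal N=\{j:\operatorname{dist}(j,S)>C_1(h+n\ell)\},$$
where $C_1$ is a constant fixed in the proof of Theorem 1. If $\beta=0$, then $\mathcal N=\{1,\ldots,p\}$.

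**Theorem 1.** Suppose Condition A holds and $C(1+\ell\log p)\le h\le p$. For every $j\in\mathcal N$ and $t\ge0$ with $C(1+\ell t)\le h$,
$$P\Big(|\hat\beta_j|>C\frac\lambda\mu(1+\ell t)^{2\nu},\ \ \omega\|y\|_2\le n\tau\Big)\le Ce^{-t}+Cp^2e^{-n/2}.$$

No restricted eigenvalue condition is needed, and $|S|$ may exceed $n$.

### 2.2 The Largest Null Coefficient

For $\xi\in L^2(\mathbb R)$, let $U_\xi$ minimize
$$\Psi_\xi(u)=\int_{\mathbb R}\Big\{\tfrac12(u^{(\nu)})^2+|u|-\xi u\Big\}dx$$
over $u\in H^\nu\cap L^1$, where $H^\nu$ is the Sobolev space. Define
$$\kappa_\nu=\sup\{\|U_\xi\|_\infty:\|\xi\|_2^2\le2\}.$$

**Proposition 1.** The minimizer $U_\xi$ exists and is unique, and $0<\kappa_\nu<\infty$. Moreover, $\kappa_1=3/32$ and $0.009<\kappa_2<0.029$.

Now let $p\to\infty$, with $n,\beta,\lambda,\mu,\tau$ and the law of $\varepsilon$ depending on $p$.

**Condition B.**

1. $n/\log p\to\infty$.
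2. $h\le p$, $\ h/(\ell\log p)\to\infty$, and $\ell\log p\to\infty$.
3. For some constant $c_0>0$, $\ P(\omega\|y\|_2\le n\tau,\ \hat\tau\ge c_0\tau)\to1$.
4. $|\mathcal N|\ge3p/4$.

The limits in Condition B2 say that
$$\tau\sqrt{(\log p)/h}\ \ll\ \lambda\ \ll\ \tau\sqrt{\log p}.$$
Thus $\lambda$ may lie anywhere between the universal level of the smoothed noise and that of the raw noise. Condition B3 says that the fit leaves a nonvanishing fraction of the total sum of squares; Section 3 gives a sufficient condition. Condition B4 says that most features are far from the signal.

Put
$$\hat T(t)=\kappa_\nu\,\frac\lambda\mu\,(\hat\ell\,t)^{2\nu},\qquad t_p=\log(p/\ell).$$

**Theorem 2.** Suppose Conditions A and B hold.

(i) $\max_{j\in\mathcal N}|\hat\beta_j|\,/\,\hat T(t_p)\to1$ in probability.

(ii) If $t\to\infty$, $\ell t\to\infty$ and $\limsup t/t_p<1$, then
$$\#\{j\in\mathcal N:|\hat\beta_j|>\hat T(t)\}=p\exp\{-(1+o_P(1))\,t\}.$$

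The exponent $2\nu$ in Theorem 1 is therefore sharp. The signal and the error distribution affect these limits only through the observed residual norm, and the correlation between features only through $\omega$.

### 2.3 Second-Stage Thresholding

Let $\hat m$ be the median of $|\hat\beta_1|,\ldots,|\hat\beta_p|$, and define
$$T^*=\kappa_\nu\,\frac\lambda\mu\,\big\{\hat\ell\log(p/\hat\ell)\big\}^{2\nu}.$$

**Theorem 3.** Suppose Conditions A and B hold.

(i) Let $\ell\ge1$ and $1\le b_p=o(t_p^{2\nu})$. Then the number of $j\in\mathcal N$ with $|\hat\beta_j|>b_p\hat m$ is at least $p\exp\{-O_P(b_p^{1/(2\nu)})\}$.

(ii) Fix $\epsilon\in(0,1)$. With probability tending to one, no $j\in\mathcal N$ has $|\hat\beta_j|>(1+\epsilon)T^*$. The number of $j\in\mathcal N$ with $|\hat\beta_j|>(1-\epsilon)T^*$ tends to infinity in probability. Finally, $T^*/\lambda\to0$ in probability.

The scale estimate of Guo et al. satisfies $\hat\sigma\le2\hat m$. Hence, if $1\le\ell\le p^a$ for some $a<1$, their thresholded spline-lasso retains at least
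$$p\exp\{-O_P((\log p)^{1/8})\}=p^{1-o_P(1)}$$
irrelevant features. Replacing $\sqrt{2\log p}$ by any factor that is $o(\log^4p)$ still leaves $p^{1-o_P(1)}$ of them. This is compatible with a specificity near one. Their Table 2 reports about 0.98 after thresholding, which corresponds to 9 and 11 false positives.

Part (ii) identifies $T^*$ as the universal threshold for (1). For known $\omega$, it is computed from the tuning parameters and the residual sum of squares. For the spline-lasso, using 0.029 in place of $(1+\epsilon)\kappa_2$ gives a fully explicit valid threshold. It changes each coefficient by only $o_P(\lambda)$.

## 3. AN EXAMPLE

Condition B3 involves the estimator itself. The next result replaces it by a condition on the tuning parameters.

**Proposition 2.** Suppose $\|\beta\|_2$ is bounded and the errors are iid from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$. Let $\tau=K/\sqrt n$ for a large enough constant $K$. If Conditions A, B1 and B2 hold and $p\lambda^2(\ell\log p/h)^{2\nu}\to0$, then Condition B3 holds, and
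$$n^{-1}\|X(\hat\beta-\beta)\|_2^2\le2\operatorname{pen}(\beta)+o_P(1).$$

In the simulations of Guo et al., the relevant features outnumber the observations. For an asymptotic example of this kind, let $\beta_j=k^{-1/2}f((j-p/2)/k)$, where $f\neq0$ is smooth and compactly supported. Take
$$n\asymp p^{0.5},\qquad k\asymp p^{0.6},\qquad \lambda\asymp p^{-0.35},\qquad h\asymp p^{0.5}.$$
Then $\ell\asymp p^{0.2}$, the set $\mathcal N$ omits only $O(p^{0.7})$ indices, and Condition B holds. Also $\operatorname{pen}(\beta)=O(\lambda\sqrt k+(h/k)^{2\nu})\to0$, so the fitted values are consistent. Nevertheless, the threshold $\hat\sigma\sqrt{2\log p}$ keeps $p^{1-o_P(1)}$ irrelevant features, and its false discovery proportion tends to one. The threshold $(1+\epsilon)T^*$ keeps none in $\mathcal N$.

## 4. DISCUSSION

The null coefficients of the spline-lasso have much heavier tails than the Gaussian noise that produces them. The Gaussian radius $\sqrt{2t_p}$ still appears in the proof, but it bounds the Euclidean size of the local disturbance that enters the optimality equations. The estimator responds to the eighth power of that size, which gives the fourth power of the logarithm.

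The results have several limits. They say nothing about coordinates inside the margin around $S$. They assume nonrandom tuning parameters and Gaussian features with finite-range dependence, which excludes the autoregressive design also simulated by Guo et al. The constant $\kappa_2$ is characterized exactly but evaluated only within the bounds of Proposition 1. Finally, Theorem 2 is a first-order statement, and we have not studied its accuracy for moderate $p$.

## APPENDIX

Intervals of indices consist of integers, and $[g]_I$ denotes the maximum of $|\sum_{i\in I'}g_i|$ over subintervals $I'\subset I$. Define the local energy
$$E_I(w)=\sum_{i\in I}|w_i|+\frac12\sum_{i,\,i+\nu\in I}(\Delta^\nu w)_i^2,\qquad E=E_{[1,p]},$$
and let $Q(w)=\|Xw\|_2^2/(n\mu)+\|\Delta^\nu w\|_2^2$. Put $v=\mu\hat\beta/\lambda$. Then $\operatorname{pen}(\hat\beta)=\lambda^2E(v)/\mu$, and the optimality conditions read
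$$(\Delta^\nu)^T\Delta^\nu v+s=g,\qquad |s_i|\le1,\quad s_iv_i=|v_i|,\tag{A.1}$$
with $g=X^Tr/(n\lambda)$.

Let $\Omega_0$ be the event that $\omega\|y\|_2\le n\tau$ and that $\|\sum_{i\in I}z_i\|_2\le2\sqrt{n|I|}$ for all intervals $I$. The second requirement fails with probability at most $Cp^2e^{-n/2}$.

We record three elementary bounds. Let $m_0$ be a large constant. On an interval $I$ of length $m\ge m_0$,
$$\max_{0\le k<\nu}m^k\max_i|(\Delta^kw)_i|+\sum_i|(\Delta w)_i|\le C\{m^{-1}E_I(w)+m^{2\nu}\},\tag{A.2}$$
where the differences use only coordinates in $I$. To see this, subtract the polynomial of degree less than $\nu$ that agrees with $w$ at the first $\nu$ points. By Cauchy–Schwarz, the remainder contributes at most $Cm^{\nu-1/2}E_I(w)^{1/2}$. By equivalence of norms, the polynomial contributes at most $C/m$ times its $L_1$ norm on $I$. That norm is at most $E_I(w)+Cm^{\nu+1/2}E_I(w)^{1/2}$, and (A.2) follows.

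Next, suppose an interval $B$ containing the support of $w$ is divided into intervals $I$ with lengths in $[m,2m]$, and that $[g]_I\le\theta m$ on each. Summation by parts and (A.2) give
$$g^Tw\le C\theta\{E(w)+|B|m^{2\nu}\}.\tag{A.3}$$

Finally, fix a smooth $\phi:\mathbb R\to[0,1]$ equal to one on $[-1/4,1/4]$ and zero outside $(-1/3,1/3)$. The *cutoff* of an interval $I$ with length $m$ and center $i_0$ is $\chi_i=\phi((i-i_0)/m)$. Products such as $\chi v$ are coordinatewise. On $\Omega_0$,
$$m_0\le m\le h\ \text{ and }\ E_I(v)\le2m^{2\nu+1}\quad\Longrightarrow\quad Q(\chi v)\le Cm^{2\nu+1}.\tag{A.4}$$
Indeed, the Leibniz rule and (A.2) give this bound for $\|\Delta^\nu(\chi v)\|_2^2$. Summation by parts gives $\|X(\chi v)\|_2\le C\sqrt{nm}\,m^{2\nu}$, and $m^{2\nu}\le\mu$.

### Proof of Theorem 1

Let $F$ be the objective in (1). For an interval $B$, let $r_B$ be the residual of the minimizer of $F$ subject to $b_j=0$ for $j\in B$. Comparison with $b=0$ shows that $\|r_B\|_2\le\|y\|_2$, and likewise $\|r\|_2\le\|y\|_2$.

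Let $B^\circ$ be the set of $i$ for which $z_i$ enters no column outside $B$. Define
$$Z_i=z_i^Tr/\|r\|_2,\qquad Z_i^B=z_i^Tr_B/\|r_B\|_2,$$
reading $0/\|0\|_2$ as a fixed unit vector. If $B\cap S=\emptyset$, then $r_B$ is a function of $\varepsilon$ and $(z_i)_{i\notin B^\circ}$. In that case $(Z^B_i)_{i\in B^\circ}$ is a standard normal vector independent of those variables.

We need two lemmas.

**Lemma A.1.** Let $\chi\in[0,1]^p$.

(i) If $\chi=1$ on $B$, then $\|r-r_B\|_2^2\le(n\lambda^2/\mu)\,Q(\chi v)$.

(ii) Suppose $(1-\chi)v=w+w'$, where $w$ is supported in $B$, $w'$ vanishes on $B$, and the two supports are more than $\nu$ apart. Then
$$E(w)\le r_B^TXw/(n\lambda)+\tfrac12Q(\chi v).$$

*Proof.* Passing from $\hat\beta$ to $(1-\chi)\hat\beta$ reverses no sign. The linear terms in the change of $F$ therefore cancel by (A.1), and
$$F((1-\chi)\hat\beta)=F(\hat\beta)+\frac{\lambda^2}{2\mu}Q(\chi v).$$
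Let $\tilde\beta$ be the constrained minimizer. Optimality of $\hat\beta$ gives $F(\tilde\beta)\ge F(\hat\beta)+\|r-r_B\|_2^2/(2n)$. In (i), the vector $(1-\chi)\hat\beta$ satisfies the constraint, and the claim follows.

For (ii), put $b=\lambda w/\mu$ and $b'=\lambda w'/\mu$, so that $\operatorname{pen}(b+b')=\operatorname{pen}(b)+\operatorname{pen}(b')$. Optimality of $\tilde\beta$ gives
$$\operatorname{pen}(b')-\operatorname{pen}(\tilde\beta)\ge r_B^TX(b'-\tilde\beta)/n.$$
Bounding the squared loss below by its tangent at $\tilde\beta$, we obtain
$$F(b+b')\ge F(\tilde\beta)+\operatorname{pen}(b)-r_B^TXb/n.$$
Now use $F(\tilde\beta)\ge F(\hat\beta)$ and the first display. ∎

Write $J_j(R)=[j-R,j+R]\cap[1,p]$.

**Lemma A.2.** There is a constant $\eta\le1/2$, a power of two, with the following property. If $R$ and $m$ are powers of two, $m_0\le m\le\min(\eta R,h)$, $h\le p$ and $J_j(R)\cap S=\emptyset$, then
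$$P\Big(E_{J_j(R)}(v)\le Rm^{2\nu},\ \ E_{J_j(R/2)}(v)>\tfrac R2\big(\tfrac m2\big)^{2\nu},\ \ \Omega_0\Big)\le C(R/m)^3e^{-cm/\ell}.$$

*Proof.* Suppose that $\Omega_0$ holds and $E_{J_j(R)}(v)\le Rm^{2\nu}$. If $j+R\le p$, divide $(j+R/2,j+R]$ into $R/(2m)$ intervals of length $m$. One of them, $I_+$, has energy at most $2m^{2\nu+1}$. If $j-R\ge1$, choose $I_-$ on the left in the same way.

Let $B$ run from the center of $I_-$ to the center of $I_+$. On a side where no interval was chosen, let $B$ run to the end of $[1,p]$. Let $\chi$ be the sum of the cutoffs of the chosen intervals, and let $w=(1-\chi)v1_B$. Then $B\subset J_j(R)$ and $w=v$ on $J_j(R/2)$. Lemma A.1(ii) and (A.4) give
$$E(w)\le\tilde g^Tw+Cm^{2\nu+1},\qquad \tilde g_i=\frac{\|r_B\|_2}{n\lambda}\sum_ka_kZ^B_{i+k}.$$

Let $B'$ be $B$ shortened by $q$ at each end that lies in $I_\pm$. It contains the support of $w$, and for $i\in B'$ the variable $\tilde g_i$ involves only coordinates in $B^\circ$. Divide $B'$ in a fixed way into intervals $I$ with lengths in $[m,2m]$.

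There are at most $(R/m)^2$ candidates for $B$, each with at most $3R/m$ pieces. On $\Omega_0$ we have $\|r_B\|_2/(n\lambda)\le\sqrt\ell/\omega$. By the maximal inequality for Gaussian random walks, $[\tilde g]_I\le\theta m$ for all candidates and pieces, except with probability $C(R/m)^3\exp(-c\theta^2m/\ell)$. Then (A.3) yields
$$E(w)\le C\theta E(w)+C(\theta+\eta)Rm^{2\nu}.$$
Since $E_{J_j(R/2)}(v)\le E(w)$, small enough constants $\theta$ and $\eta$ prove the lemma. ∎

We now prove the theorem. Let $h'$ be the largest power of two not exceeding $h$, and put $m(R)=\min(\eta R,h')$. Let $R_0$ be the smallest power of two that is at least $\max(h/\eta,\,4^\nu n\ell/\omega^2)$. Choose $C_1$ so that $C_1(h+n\ell)\ge R_0+h$. On $\Omega_0$, the inequality $F(\hat\beta)\le F(0)$ gives
$$E(v)\le h^{2\nu}n\ell/\omega^2\le R_0\,m(R_0)^{2\nu}.$$

Let $j$ be within distance $h$ of $\mathcal N$, so that $J_j(R_0)\cap S=\emptyset$. Let $R_1$ be a power of two with $\max(m_0/\eta,\ell)\le R_1\le2h$. Since $m(R/2)\ge m(R)/2$, we can apply Lemma A.2 successively with $R=R_0,R_0/2,\ldots,2R_1$ and $m=m(R)$. Outside the exceptional events, this gives $E_{J_j(R_1)}(v)\le R_1^{2\nu+1}$.

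The steps with $m(R)=\eta R$ have total exceptional probability at most $Ce^{-cR_1/\ell}$. The other steps contribute at most $CR_0^3e^{-ch/\ell}$. This obeys the same bound, because $R_0\le Cp^2$ and $h\ge C\ell\log p$. Rounding a general $R$ up to a power of two, we get
$$P\big(E_{J_j(R)}(v)>(2R)^{2\nu+1},\ \Omega_0\big)\le Ce^{-cR/\ell},\qquad C\le R\le h.\tag{A.5}$$
The bound is trivial for $R<\ell$. By (A.2), the same bound holds for
$$P\big(\max\nolimits_{i\in J_j(R)}|v_i|>CR^{2\nu},\ \Omega_0\big).\tag{A.6}$$
Taking $R=C(1+\ell t)$ completes the proof. ∎

### Proof of Proposition 1

Let $\mathcal E=\|u\|_1+\frac12\|u^{(\nu)}\|_2^2$. Splitting the Fourier integral at frequency $\mathcal E^{-1/(2\nu+1)}$ gives $\|u\|_2^2\le C\mathcal E^{2-1/(2\nu+1)}$. So $\Psi_\xi$ is coercive, uniformly over $\|\xi\|_2^2\le2$. It is also strictly convex, and lower semicontinuous for weak convergence in $H^\nu$. Hence $U_\xi$ exists and is unique, and $\kappa_\nu<\infty$. If $\xi>1$ on some interval, then $U_\xi\ne0$, so $\kappa_\nu>0$.

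By convexity, a function $u\in H^\nu\cap L^1$ equals $U_\xi$ if there is an $s$ with $|s|\le1$ and $su=|u|$ such that
$$\int\big(u^{(\nu)}\varphi^{(\nu)}+s\varphi\big)=\int\xi\varphi\tag{A.7}$$
for all smooth compactly supported $\varphi$. Replacing $\xi$ by $\xi(\cdot/a)$ replaces $U_\xi$ by $a^{2\nu}U_\xi(\cdot/a)$. Therefore $\|U_\xi\|_\infty\le\kappa_\nu(\|\xi\|_2^2/2)^{2\nu}$ for every $\xi$.

*The case $\nu=1$.* Let $u=U_\xi$ with $\|\xi\|_2^2\le2$. By symmetry, we may assume that $u(0)=\|u\|_\infty>0$ and $\int_0^\infty\xi^2\le1$. Where $u>0$ we have $u''=1-\xi$, and so $u'(0)=0$. For $x>0$ up to the first zero of $u$,
$$u(x)=u(0)+\frac{x^2}2-\int_0^x(x-x')\xi(x')\,dx'\ \ge\ u(0)+\frac{x^2}{2}-\frac{x^{3/2}}{\sqrt3}\ \ge\ u(0)-\frac3{32}.$$
Since $u$ is integrable, $u(0)\le3/32$. Equality is attained by $u=\frac3{32}-\frac12x^2+\frac49|x|^3$ and $\xi=2-\frac83|x|$ on $|x|\le3/4$, both extended by zero. These satisfy (A.7) and $\|\xi\|_2^2=2$.

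*The upper bound for $\nu=2$.* Let $u=U_\xi$ with $\|\xi\|_2^2\le2$. Differentiating $\Psi_\xi(au)$ at $a=1$ gives $\|u\|_1+\|u''\|_2^2\le\sqrt2\|u\|_2$. By the arithmetic–geometric mean inequality,
$$\|u\|_1^7\|u''\|_2^2\le16\,(7^7/8^8)\,\|u\|_2^8.$$
The sharp Nash inequality on the line (Carlen and Loss 1993) states that $\|u\|_2^6\le\frac{27}{16\pi^2}\|u\|_1^4\|u'\|_2^2$. Using $\|u'\|_2^2\le\|u\|_2\|u''\|_2$ and eliminating $\|u\|_1$, we find
$$\|u\|_2^{3/4}\|u''\|_2^{1/4}\le16\,\frac{7^7}{8^8}\Big(\frac{27}{16\pi^2}\Big)^{7/4}<0.0358.$$
Cauchy–Schwarz in the Fourier domain gives $\|u\|_\infty^2\le(a^4\|u\|_2^2+\|u''\|_2^2)/(2\sqrt2a^3)$ for every $a>0$. Optimizing over $a$ yields $\kappa_2\le(4/27)^{1/8}\times0.0358<0.029$.

*The lower bound for $\nu=2$.* Let $\rho=0.24212\ldots$ solve $\rho^4-3\rho^3-4\rho^2-3\rho+1=0$. Put
$$f_3=\frac1{1+\rho},\qquad f_2=\frac{f_3-1/2}{1+\rho^2},\qquad f_1=\frac{f_2^2}{2f_3},$$
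and let $f(x)=f_1x-f_2x^2/2+f_3x^3/6-x^4/24$ on $[0,1]$. Substitution shows that $f^{(k)}(1)=-\rho^{4-k}f^{(k)}(0)$ for $0\le k\le3$. Also,
$$24f=x(1-x)\{x^2-(4f_3-1)x+24f_1\}$$
is positive on $(0,1)$. Extend $f$ by $f(1+\rho x)=-\rho^4f(x)$, and by zero beyond $1/(1-\rho)$. The extension has a Lipschitz third derivative and satisfies $f''''=-\operatorname{sgn}f$ almost everywhere.

Let $u(x)=f(|x|)$ for $|x|\ge1$ and $u(x)=\sum_{k=1}^3\alpha_k(1-x^2)^k$ for $|x|\le1$, where
$$\alpha_1=\rho^3f_1/2,\qquad \alpha_2=(\rho^2f_2+2\alpha_1)/8,\qquad \alpha_3=(\rho f_3+24\alpha_2)/48.$$
Then $u\in C^3$ and $u>0$ on $(-1,1)$. So (A.7) holds with $\xi=1+24\alpha_2+\alpha_3(72-360x^2)$ on $[-1,1]$ and $\xi=0$ elsewhere. One computes $u(0)>0.0077$ and $\|\xi\|_2^2/2<0.956$. Hence $\kappa_2>0.0077/0.956^4>0.009$. ∎

### Proof of Theorem 2

The following deterministic lemma connects (A.1) with $U_\xi$. It requires no boundary conditions.

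**Lemma A.3.** Along a sequence, let $L\to\infty$ and $M\to\infty$, and let $(v,s,g)$ satisfy the interior equations (A.1) for $|i|\le ML$. Suppose that $E_I(v)\le CL^{2\nu+1}$ for all intervals $I$ of length at most $L$ in this range. Suppose also that
$$\int_0^xg_{\lceil Lx'\rceil}\,dx'\to\int_0^x\xi$$
locally uniformly, for some $\xi\in L^2(\mathbb R)$. Then $u_L(x)=L^{-2\nu}v_{\lceil Lx\rceil}\to U_\xi(x)$ locally uniformly.

*Proof.* By (A.2), together with Cauchy–Schwarz when $\nu=1$,
$$|u_L|\le C,\qquad |u_L(x)-u_L(x')|\le C(|x-x'|+1/L)^{1/2}.$$
The functions $L^{-\nu}(\Delta^\nu v)_{\lceil Lx\rceil}$ are uniformly bounded in $L^2$ on unit intervals. Any subsequence therefore has a further subsequence along which $u_L\to u$ locally uniformly, these functions converge locally weakly to $u^{(\nu)}$, and $s_{\lceil Lx\rceil}$ converges weak-$*$ to some $s$. The limit satisfies $|s|\le1$ and $su=|u|$. Multiplying (A.1) by $L^{-1}\varphi(i/L)$ and summing by parts gives (A.7). By density, (A.7) holds for compactly supported $\varphi\in H^\nu$.

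It remains to show that $u\in H^\nu\cap L^1$. The $H^\nu$ norms of $u$ on unit intervals are uniformly bounded. Take $\varphi=\psi u$, where $0\le\psi\le1$ equals one on $[-R,R]$, vanishes outside $[-R-1,R+1]$, and has derivatives bounded independently of $R$. Since $|\xi|\le(1+\xi^2)/2$,
$$\int\psi\{(u^{(\nu)})^2+|u|\}\le C+\int\psi\xi u\le C+\frac12\int\psi|u|+\frac12\|u\|_\infty\|\xi\|_2^2.$$
Letting $R\to\infty$ shows that $u\in H^\nu\cap L^1$, so $u=U_\xi$. ∎

We prove the theorem in four steps. Condition B2 implies that $t_p\to\infty$, that $\ell t_p\to\infty$, and that eventually $t_p\le2\log p$. Let $\Omega=\Omega_0\cap\{\hat\tau\ge c_0\tau\}$, so that $P(\Omega)\to1$.

Fix $\epsilon\in(0,1)$ and a sequence $t\le2t_p$ with $t\to\infty$ and $L=\ell t\to\infty$. Then $L/h\to0$. Choose integers $M\to\infty$ so slowly that
$$M^3/t\to0,\qquad M^{\nu+2}(L/h)^\nu\to0.$$
Put $\gamma=L/(M\sqrt\ell)$ and $\hat L=\hat\ell t$. On $\Omega$ we have $c_0^2L\le\hat L\le L$. Note that $|\hat\beta_i|>\hat T(t)$ means $|v_i|>\kappa_\nu\hat L^{2\nu}$. All statements below are for large $p$.

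*Step 1: Removing a window barely changes the residual.* Call $j\in\mathcal N$ *inner* if $[j-3ML,j+3ML]\subset[1,p]$, and let $B_j=J_j(ML)$ be its *window*. Let $A_j$ be the event that $E_I(v)\le KL^{2\nu+1}$ for all intervals $I\subset J_j(3ML)$ of length at most $L$. Apply (A.5) at $O(M)$ centers, with $R$ a large multiple of $L$. For a large constant $K$, this gives
$$P(A_j^c\cap\Omega_0)\le e^{-4t}.\tag{A.8}$$
On $A_j\cap\Omega_0$, apply (A.4) and Lemma A.1(i) to the cutoff of $J_j(3ML)$. We obtain
$$\|r-r_{B_j}\|_2\le\Gamma:=C\sqrt n\,\lambda\,(ML)^{\nu+1/2}h^{-\nu}.\tag{A.9}$$

Suppose two vectors satisfy $\|r'\|_2\ge c_0n\tau/\omega$ and $\|r'-r''\|_2\le3\Gamma$. Their unit vectors differ by at most $6\Gamma/\|r'\|_2$. So, on $\Omega_0$, for every interval $I$ of length at most $3ML$,
$$\Big|\sum_{i\in I}z_i^T\Big(\frac{r'}{\|r'\|_2}-\frac{r''}{\|r''\|_2}\Big)\Big|\le CM^{\nu+1}\Big(\frac Lh\Big)^\nu\frac L{\sqrt\ell}\le\gamma.\tag{A.10}$$
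In particular, $[Z-Z^{B_j}]_{B_j^\circ}\le\gamma$ on $A_j\cap\Omega$. Also, by Kolmogorov's inequality, the symmetric set $\mathcal C_j=\{x:[x]_{B_j^\circ}\le\gamma\}$ has standard Gaussian measure at least $1-CM^3/t\ge1/2$.

*Step 2: Passage to the limit.* Take any sequence of values of $p$, inner indices $j$, outcomes in $A_j\cap\Omega$, and vectors $\zeta$ such that
$$[Z-\zeta]_{B_j^\circ}\le2\gamma,\qquad\|\zeta\|_2^2\le2t.$$
Extend $\zeta$ by zero if necessary. The function $\xi_p(x)=\hat\ell^{1/2}\zeta_{j+\lceil\hat Lx\rceil}$ satisfies $\|\xi_p\|_2^2\le2$. We claim that if $\xi_p\to\xi$ weakly, then
$$\hat L^{-2\nu}v_{j+\lceil\hat Lx\rceil}\to U_\xi(x)\quad\text{locally uniformly.}\tag{A.11}$$

Indeed, $g_i=\hat\ell^{1/2}\sum_k(a_k/\omega)Z_{i+k}$. For bounded $x$, replacing $Z$ by $\zeta$ changes $\int_0^xg_{j+\lceil\hat Lx'\rceil}dx'$ by at most $C\sqrt\ell\,\gamma/\hat L\le C/M$. Removing the shifts by $k$ changes it by $O(\hat L^{-1/2})$, by Cauchy–Schwarz. What remains is $\int_0^x\xi_p$, which converges locally uniformly to $\int_0^x\xi$. So Lemma A.3 applies at scale $\hat L$.

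*Step 3: Upper bounds.* We use the Gaussian isoperimetric inequality (Borell 1975): if a set has standard Gaussian measure at least $1/2$, its Euclidean $a$-neighborhood has measure at least $1-e^{-a^2/2}$. Hence, with probability at least $1-e^{-t}$, there is a $\zeta$ with $\|\zeta\|_2^2\le2t$ and $Z^{B_j}-\zeta\in\mathcal C_j$. It follows that, for all inner $j$,
$$P\Big(\max_{|i-j|\le L}|\hat\beta_i|>\hat T((1+\epsilon)t),\ \Omega\Big)\le2e^{-t}.\tag{A.12}$$
Otherwise, by (A.8), there would be a sequence of outcomes as in Step 2 on which the maximum exceeds this level. A weakly convergent subsequence of $\xi_p$ would then contradict (A.11), because $\|U_\xi\|_\infty\le\kappa_\nu$.

At most $CML$ indices of $\mathcal N$ are not inner, and $L\le tpe^{-t}$ when $t\le t_p$. For such $t$, (A.12) and Markov's inequality show that, with probability tending to one,
$$\#\{j\in\mathcal N:|\hat\beta_j|>\hat T((1+\epsilon)t)\}\le pe^{-(1-\epsilon)t}.\tag{A.13}$$

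For the maximum, take $t=(1+\epsilon)t_p$. Cover the inner indices by at most $p/L+1$ intervals $J_j(L)$ with inner centers. The sum of the bounds (A.12) over these intervals tends to zero. Cover the other indices of $\mathcal N$ by $O(M)$ intervals $J_j(\alpha L)$ with $j\in\mathcal N$. If $\alpha$ is a small enough constant, (A.6) gives $|v_i|\le\kappa_\nu(c_0^2L)^{2\nu}$ on all of them, except on a subset of $\Omega_0$ of probability $CMe^{-c\alpha t}\to0$. Thus
$$P\Big(\max_{j\in\mathcal N}|\hat\beta_j|\le\hat T((1+\epsilon)^2t_p)\Big)\to1.\tag{A.14}$$

*Step 4: Lower bounds.* Assume that $(1+\epsilon)\limsup t/t_p<1$. The gaps between components of $\mathcal N$ are longer than $h$, so $\mathcal N$ has at most $p/h+1$ components. Since $ML=o(h)$, we can choose $H\ge cp/(ML)$ inner indices whose windows are disjoint and lie in $\mathcal N$. Put $N_0=He^{-(1+\epsilon)t}$, which tends to infinity.

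Fix a nonrandom sequence $(\zeta_i)_{i\in\mathbb Z}$ with $\|\zeta\|_2^2\le2t$, and let $\zeta^j_i=\zeta_{i-j}$. Let $V$ be the number of chosen $j$ with $[Z-\zeta^j]_{B_j^\circ}\le2\gamma$. The windows are dependent, so we bound $\pi=P(V\le N_0,\ \Omega)$ by resampling.

Let $\mathcal D=(z,\varepsilon)$. Form $\mathcal D_j$ by replacing $(z_i)_{i\in B_j^\circ}$ with an independent copy. This changes neither $y$ nor $r_{B_j}$. Let $G_j$ be the event that the following three statements hold:

(a) for the data $\mathcal D$, $\ Z^{B_j}-\zeta^j\in\mathcal C_j$;

(b) $\mathcal D_j$ lies in $\{V\le N_0\}\cap\Omega$;

(c) both $\mathcal D$ and $\mathcal D_j$ lie in $A_j\cap\Omega_0$.

By Jensen's inequality, shifting a symmetric set by $\zeta$ multiplies its standard Gaussian measure by at least $\exp(-\|\zeta\|_2^2/2)$. So (a) has probability at least $e^{-t}/2$. Moreover, (a) is independent of $\mathcal D_j$. By (A.8) and Condition B1, the probability that (b) holds and (c) fails is at most $3e^{-4t}$. Therefore
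$$P(G_j)\ge\tfrac12e^{-t}\pi-3e^{-4t}.$$

Suppose $G_j$ and $G_{j'}$ both occur, with $j'\ne j$. By (A.9), consecutive vectors in the list
$$r(\mathcal D_j),\qquad r_{B_j}(\mathcal D_j)=r_{B_j}(\mathcal D),\qquad r(\mathcal D),\qquad r_{B_{j'}}(\mathcal D)$$
are within $\Gamma$ of each other. The vectors $z_i$ with $i\in B_{j'}^\circ$ are the same in $\mathcal D$ and $\mathcal D_j$. By (A.10) and statement (a) for $j'$, the index $j'$ is counted in $V(\mathcal D_j)$. Since $V(\mathcal D_j)\le N_0$, at most $N_0+1$ of the events $G_j$ can occur together. Hence $\sum_jP(G_j)\le2N_0$, which gives
$$\pi\le4e^{-\epsilon t}+6e^{-3t}.\tag{A.15}$$

By the definition of $\kappa_\nu$, we can choose $\xi$ with $\|\xi\|_2^2\le2$ and $\alpha\in(0,1)$ such that $U_\xi>(1-\epsilon)^{2\nu}\kappa_\nu$ on $[-\alpha,\alpha]$. Because $\hat\ell$ is random, we use a grid of scales. For each $\ell'\in\{\ell/M,2\ell/M,\ldots,\ell\}$, define
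$$\zeta_i=t\sqrt{\ell'}\int_{(i-1)/(\ell't)}^{i/(\ell't)}\xi(x)\,dx .$$
Cauchy–Schwarz gives $\|\zeta\|_2^2\le2t$. By (A.15), with probability tending to one, $V>N_0$ for all $M$ of these sequences. By (A.8) and Markov's inequality, with probability tending to one, $A_j$ fails for at most $N_0/2$ of the chosen $j$.

Take the grid point $\ell'$ nearest to $\hat\ell$. At least $N_0/2$ windows then satisfy the hypotheses of Step 2, with $\zeta^j$ in place of $\zeta$. Along any sequence of such outcomes, $\ell'/\hat\ell\to1$, and so $\xi_p\to\xi$ in $L^2$. By (A.11), each such window contains at least $\alpha c_0^2L$ indices with $|\hat\beta_i|>\hat T((1-\epsilon)t)$. Consequently, with probability tending to one,
$$\#\{j\in\mathcal N:|\hat\beta_j|>\hat T((1-\epsilon)t)\}\ \ge\ \tfrac12\alpha c_0^2LN_0\ \ge\ pe^{-(1+2\epsilon)t}.\tag{A.16}$$

To prove (ii), apply (A.13) with $t/(1+\epsilon)$ and (A.16) with $t/(1-\epsilon)$, and let $\epsilon\to0$. Part (i) follows from (A.14), and from (A.16) with $t=(1-\epsilon)t_p$. ∎

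### Proof of Theorem 3

For (i), let $d_p\to\infty$ so slowly that $t=d_pb_p^{1/(2\nu)}=o(t_p)$. By Theorem 2(ii), only $o_P(p)$ coefficients in $\mathcal N$ exceed $\hat T(d_p)$ in magnitude. By Condition B4, $\hat m\le\hat T(d_p)$ with probability tending to one, and then $b_p\hat m\le\hat T(t)$. A second use of Theorem 2(ii) shows that, with probability tending to one, at least $pe^{-2t}$ coefficients in $\mathcal N$ exceed this level. Since $d_p$ may diverge arbitrarily slowly, (i) follows.

For (ii), note that $\log(p/\hat\ell)=t_p+O(1)$ on $\Omega$, so $T^*/\hat T(t_p)\to1$ in probability. The first claim follows from Theorem 2(i). The second follows from (A.16), whose middle term tends to infinity. Finally, $T^*/\lambda\le C(\ell t_p/h)^{2\nu}\to0$ on $\Omega$. ∎

### Proof of Proposition 2

By the law of large numbers, $\|\varepsilon\|_2^2/n$ and $\varepsilon^Ty/n$ tend to $\sigma^2$ in probability, and $\varepsilon^TX\beta/n$ tends to zero. Also, $P(\omega\|y\|_2\le n\tau)\to1$ if $K$ is large.

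Divide $[1,p]$ into intervals with lengths in $[m,2m]$, where $m$ is a large multiple of $\ell\log p$. Conditionally on $\varepsilon$, the Gaussian maximal inequality shows that $[X^T\varepsilon/(n\lambda)]_I\le\theta m$ on all of them, with probability tending to one. Apply (A.3) to $v$ with a small constant $\theta$, and multiply by $\lambda^2/\mu$. This gives
$$\varepsilon^TX\hat\beta/n\le\operatorname{pen}(\hat\beta)+p\lambda^2(m/h)^{2\nu}=\operatorname{pen}(\hat\beta)+o(1).$$
Inserting this in $F(\hat\beta)\le F(\beta)$ proves the prediction bound.

By (A.1), $\operatorname{pen}(\hat\beta)\le r^TX\hat\beta/n\le r^Ty/n$. Since $y=r+X\hat\beta$,
$$\sigma^2+o_P(1)=\varepsilon^Ty/n\le(\|\varepsilon\|_2+\|y\|_2)\,\|r\|_2/n+o(1).$$
So $\|r\|_2/\sqrt n$ is bounded below by a positive constant with probability tending to one, and Condition B3 holds. ∎
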